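\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
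\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\pto}{\xrightarrow{P}}
\newcommand{\Varr}{\widehat{Var}_{\textup{r}}(\widehat\Delta_1)}
\newcommand{\Varm}{\widehat{Var}_{\textup{m}}(\widehat\Delta_1)}

\title{\bf On the robustness of mixed-model analysis of covariance: An elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cluster-randomized trials are often analyzed by an analysis of covariance (ANCOVA) with a random intercept. Wang, Harhay, Tong, Small, Morris and Li showed that this analysis remains valid when the working model is wrong. The treatment coefficient is consistent and asymptotically normal, the sandwich variance estimator is consistent, and so is the model-based variance estimator under equal randomization. We give a short proof of all three statements under the original assumptions, using the law of large numbers and the central limit theorem in place of M-estimation theory. The three statements follow from one relation: randomization makes the centered treatment indicator nearly orthogonal to the other regressors, even when the weights are estimated. The proof needs no Taylor expansion, no Jacobian inversion, and no convergence rate for the nuisance parameters. It also shows that second moments suffice and that the theorem holds for restricted maximum likelihood.
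\end{abstract}

\section{Introduction}

In a cluster-randomized trial (CRT), treatment is assigned to whole groups, and outcomes within a group are usually correlated. A common analysis regresses individual outcomes on treatment and baseline covariates, with a normal random intercept for each cluster. We follow \citet{wang2026mixed} in calling this method mixed-model ANCOVA1. Their main theorem says that it gives valid large-sample inference for the average treatment effect even if its mean, covariance and distributional assumptions all fail. This article gives a simpler proof of that theorem.

\subsection{Robustness of ANCOVA: A concise review}

With individual randomization, least-squares ANCOVA is consistent and asymptotically normal without a correct linear model \citep{yang2001,tsiatis2008,lin2013}. Its model-based variance estimator is valid under equal randomization \citep{wang2019} and can fail otherwise \citep{bartlett2019}. For least squares in CRTs, \citet{su2021} developed a randomization-based theory, and \citet{gao2026} treated both random and fixed covariates.

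A mixed model adds a difficulty, because it weights the clusters using variance components estimated from the same outcomes. \citet{wang2026mixed} settled this case. Their consistency and normality results have been extended to variable source population sizes \citep{wang2024efficient}, to stepped wedge designs \citep{wang2024stepped}, and to models with cluster-size interactions \citep{lee2026}. These extensions work within M-estimation and base inference on sandwich or jackknife variances.

\subsection{The existing proof for mixed models}

\citet{wang2026mixed} analyze all the model parameters jointly. They obtain consistency from a Glivenko--Cantelli argument and Theorem~5.9 of \citet{vaart1998}, and joint normality from Theorem~5.41 of the same book. They then invert the expected Jacobian of the score to extract the influence function of the treatment coefficient. The sandwich variance is handled by Taylor expansions, and the model-based variance by a separate calculation with the Woodbury identity and a remainder bound. We know of no earlier proof of the theorem that avoids M-estimation theory.

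This route establishes more than the theorem asks for. In particular, it proves asymptotic normality of the variance components, which requires fourth moments of the residuals.

\subsection{Our contributions}

We show that it is enough for the nuisance estimates to converge, at any rate. The estimated weight of a cluster is determined by its size and the fitted variance components, and only finitely many sizes are possible. A weighted average is therefore a fixed finite combination of ordinary averages, one per size, and each ordinary average is balanced by randomization. This gives one relation, Equation~\eqref{eq:key}, from which the limit distribution and both variance limits follow. The same proof needs only second moments. It also covers restricted maximum likelihood (REML), a case that \citet[Section~7]{wang2026mixed} left for future work.

Several ingredients come from earlier work, although we prove each one where it is used. The identification of the limiting treatment coefficient, and the use of the random-intercept score equation under equal randomization, are due to \citet{wang2026mixed}. The compactness argument for consistency is standard \citep[Section~5.2]{vaart1998}. That an estimated slope is harmless when it multiplies a small covariate imbalance is familiar from least squares \citep{tsiatis2008,lin2013}, and \citet{liang1986} showed that an estimated working covariance is harmless when the mean model is correct. Isolating one coefficient together with its standard errors is in the spirit of the Frisch--Waugh--Lovell theorem \citep{ding2021}. Our bound on a sample maximum is also standard \citep[see, for example,][]{owen1990}.

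Section~\ref{sec:setup} gives the assumptions and estimators. Section~\ref{sec:results} states the results and explains the argument, and Section~\ref{sec:discussion} discusses its scope. Complete proofs are in the Supplementary Material at the end of this document.

\section{Notation, Assumptions and the Working Model}\label{sec:setup}

\subsection{Setup and estimand}

We use the framework of \citet{wang2026mixed}. There are $m$ clusters, each with a source population of $n$ individuals, where $n$ is fixed and $m\to\infty$. Cluster $i$ receives treatment $A_i\in\{0,1\}$. Its $j$th member has covariates $\bX_{ij}\in\mathbb{R}^p$, potential outcomes $Y_{ij}(1)$ and $Y_{ij}(0)$, and outcome $Y_{ij}=Y_{ij}(A_i)$. Let $\bW_i$ collect the $n$ vectors $(Y_{ij}(1),Y_{ij}(0),\bX_{ij})$. The vector $\bM_i\in\{0,1\}^n$ indicates who is enrolled, and the number enrolled is $N_i\in\{2,\dots,n\}$. The observed data $\bfD_i$ consist of $A_i$ and the outcomes and covariates of the enrolled members.

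\begin{assumption}[Sampling and randomization]\label{asp:1}
(a) The $\bW_i$ are independent and identically distributed (i.i.d.).
(b) The vectors $(Y_{ij}(1),Y_{ij}(0),\bX_{ij})$, $j=1,\dots,n$, share one marginal law, that of a generic $(Y(1),Y(0),\bX)$.
(c) The $A_i$ are i.i.d.\ Bernoulli$(\pi)$ with $0<\pi<1$, independently of $(\bW_1,\dots,\bW_m)$.
\end{assumption}

\begin{assumption}[Non-informative enrollment]\label{asp:2}
The $\bM_i$ are i.i.d., independently of $(\bW_1,A_1,\dots,\bW_m,A_m)$.
\end{assumption}

These assumptions leave the dependence within a cluster unrestricted. The estimand is the average treatment effect $\Delta^*=E[Y(1)]-E[Y(0)]$.

\subsection{The mixed-model ANCOVA1 estimator}

The working model is
\begin{equation}\label{eq:model}
Y_{ij}=\beta_0+\beta_AA_i+\bbeta_{\bX}^\top\bX_{ij}+\gamma_i+\epsilon_{ij},
\end{equation}
with independent $\gamma_i\sim N(0,\tau^2)$ and $\epsilon_{ij}\sim N(0,\sigma^2)$. Put $\bbeta=(\beta_0,\beta_A,\bbeta_{\bX}^\top)^\top$ and $\btheta=(\bbeta^\top,\sigma^2,\tau^2)^\top$. The unadjusted mixed model is the case $p=0$.

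We omit the index $i$ for a generic cluster, write $\Pm$ for the average over the $m$ clusters, and write $|\cdot|$ for the Euclidean or Frobenius norm. Let $\bY^o$ be the vector of the $N$ observed outcomes. Let $\bfQ$ be the corresponding $N\times(p+2)$ design matrix, with rows $(1,A,\bX_j^\top)$, and let $\bq=(1,A,\overline{\bX}^\top)^\top$ be its vector of column means. Define
\[
\bfV=(\sigma^2\bfI+\tau^2\bone\bone^\top)^{-1},\qquad
\be=\bY^o-\bfQ\bbeta,\qquad
r=\frac{\bone^\top\be}{N},\qquad
w=\frac{N}{\sigma^2+N\tau^2}.
\]
Thus $r$ is the mean residual of the cluster and $w$ is its weight. Since $\bfV\bone=(w/N)\bone$,
\begin{equation}\label{eq:collapse}
\bone^\top\bfV\bone=w,\qquad \bone^\top\bfV\be=wr,\qquad \bfQ^\top\bfV\bone=w\bq .
\end{equation}
Up to a constant, the log-likelihood of a cluster is $(\log\det\bfV-\be^\top\bfV\be)/2$. Its gradient, with the last two entries doubled, is
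\begin{equation}\label{eq:score}
\bpsi(\bfD;\btheta)=
\begin{pmatrix}
\bfQ^\top\bfV\be\\
|\bfV\be|^2-\operatorname{tr}\bfV\\
w^2r^2-w
\end{pmatrix}.
\end{equation}
By \eqref{eq:collapse}, the first two scalar entries of $\bpsi$ are $wr$ and $Awr$. The regularity conditions of \citet{wang2026mixed} are as follows.

\begin{assumption}[Regularity]\label{asp:3}
(a) The parameter set $\Theta$ is compact, with variances $\sigma^2>0$ and $\tau^2\ge0$.
(b) The equation $E[\bpsi(\bfD;\btheta)]=\bzero$ has exactly one solution $\underline\btheta$ in $\Theta$, and it is an interior point.
(c) $E|\bpsi(\bfD;\underline\btheta)|^2<\infty$.
(d) The Jacobian of $\bpsi$ at $\underline\btheta$ is integrable, and its expectation is invertible.
(e) Near $\underline\btheta$, the second derivatives of $\bpsi$ are dominated by an integrable function of $\bfD$.
\end{assumption}

As in that paper, the maximum likelihood estimator $\widehat\btheta$ is defined as a solution in $\Theta$ of $\Pm\bpsi(\bfD;\btheta)=\bzero$. Any solution may be used, and it need only be a solution with probability tending to one. The estimator of $\Delta^*$ is $\widehat\Delta_1=\widehat\beta_A$.

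A hat on a function of $\btheta$ denotes its value at $\widehat\btheta$, and an underline denotes its value at $\underline\btheta$. With $\widehat\bfH=\Pm[\bfQ^\top\widehat\bfV\bfQ]$ and $\bu=(0,1,0,\dots,0)^\top$, the model-based and sandwich variance estimators are given by
\begin{equation}\label{eq:variances}
m\Varm=\frac{m}{m-p-2}\,\bu^\top\widehat\bfH^{-1}\bu,\qquad
m\Varr=\Pm\big[(\bu^\top\widehat\bfH^{-1}\bfQ^\top\widehat\bfV\widehat\be)^2\big].
\end{equation}
These are the estimators in Section~2.3 of \citet{wang2026mixed}; the degrees-of-freedom factor cancels in the sandwich.

\section{Results on Model Robustness}\label{sec:results}

\subsection{Robustness of the mixed-model ANCOVA1 estimator}

Define
\[
\kappa=\pi(1-\pi)E[\underline w]>0,\qquad
v_1=\kappa^{-2}E\big[(A-\pi)^2\underline w^2\underline r^2\big].
\]

\begin{theorem}[\citealp{wang2026mixed}]\label{thm:main}
Let Assumptions~\ref{asp:1}--\ref{asp:3} hold, with no part of model~\eqref{eq:model} required to be correct. Then, as $m\to\infty$,

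\smallskip
\noindent\textup{(a)} $\widehat\Delta_1\pto\Delta^*$ and $\sqrt m(\widehat\Delta_1-\Delta^*)\xrightarrow{d}N(0,v_1)$;

\noindent\textup{(b)} $m\Varr\pto v_1$;

\noindent\textup{(c)} $m\Varm\pto v_1$ if $\pi=0.5$.
\end{theorem}

By \eqref{eq:collapse}, $v_1$ is the variance given in the supplement to \citet{wang2026mixed}. The arXiv statement of part (a) prints $\sqrt n$ for the factor $\sqrt m$ that appears in its proof.

The idea of our proof is to center the treatment column. Let $\bc=(-\pi,1,0,\dots,0)^\top$, so that $\bfQ\bc=(A-\pi)\bone$. Among clusters of any one size, $A-\pi$ has mean zero and is independent of the covariates. The estimated weights are constant among these clusters, so they cannot disturb this balance. This leads to
\begin{equation}\label{eq:key}
\widehat\bfH\bc=\widehat\kappa\,\bu+O_p(m^{-1/2}),\qquad\text{where }\widehat\kappa\pto\kappa .
\end{equation}
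Applied to the normal equations, \eqref{eq:key} eliminates every coefficient except $\widehat\beta_A$, which gives (a). Multiplied by $\widehat\bfH^{-1}$, it gives the only column of that inverse used in \eqref{eq:variances}, and hence both variance limits. The model-based limit is $1/\kappa$ for every $\pi$. It equals $v_1$ at $\pi=0.5$ because $(A-\pi)^2$ is then constant.

\subsection{Extension to weaker conditions and to REML}

The REML fit adds $-\frac12\log\det\Pm[\bfQ^\top\bfV\bfQ]$ to the log-likelihood of the sample. In parallel with maximum likelihood, we define a REML estimator as a stationary point in $\Theta$ of the resulting criterion, again with probability tending to one.

\begin{proposition}\label{prop:weak}
Let Assumptions~\ref{asp:1}, \ref{asp:2} and \ref{asp:3}\textup{(a)--(b)} hold, and let $Y(1)$, $Y(0)$ and $\bX$ have finite second moments. Then all conclusions of Theorem~\ref{thm:main} hold, with the same $v_1$, for \textup{(a)} any maximum likelihood estimator and \textup{(b)} any REML estimator.
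\end{proposition}

Part (a) weakens the moment requirement, since Assumption~\ref{asp:3}(c) forces $E|\underline\be|^4<\infty$ through the middle row of \eqref{eq:score}. For part (b), \citet{richardson1994} proved asymptotic equivalence of REML and maximum likelihood in hierarchical mixed models without normality. Here the mean and covariance models may be wrong as well.

\section{Discussion}\label{sec:discussion}

The proof shows what each part of the fitted model contributes. The equations for $\beta_0$ and $\beta_A$ center the mean residual in both arms, which identifies $\Delta^*$. The equation for $\tau^2$ makes $E[\underline w^2\underline r^2]$ equal to its nominal value $E[\underline w]$, which calibrates the model-based variance. The equations for $\bbeta_{\bX}$ and $\sigma^2$ serve only to give the estimates a limit.

We rely on bounded, non-informative cluster sizes and on an interior limit $\underline\btheta$, as the original theorem does. The further results of \citet{wang2026mixed} on treatment-covariate interactions, stratified randomization and precision are separate from that theorem and are not reproved here.

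\newpage
\appendix
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: The estimates converge.}
The eigenvalues of $\underline\bfV$ take finitely many values, all positive. By Assumption~\ref{asp:3}(b) and (d), the score entry $|\underline\bfV\,\underline\be|^2-\operatorname{tr}\underline\bfV$ and the Jacobian block $-\bfQ^\top\underline\bfV\bfQ$ are integrable. Hence $\underline\be$ and $\bfQ$, and so also $\bY^o$, have finite second moments.

Call $f(\bfD;\btheta)$ \emph{quadratic} if, on each of the finitely many events $\{A=a,N=k\}$, its entries are polynomials of degree at most two in $(\bY^o,\bfQ)$ with coefficients continuous in $\btheta$. The coefficients are bounded on $\Theta$, so the law of large numbers, applied to each monomial on each event, shows that $\Pm f$ converges in probability to the continuous function $E[f]$, uniformly on $\Theta$.

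The score is quadratic. By compactness and uniqueness, $|E[\bpsi]|$ is bounded away from zero outside any neighborhood of $\underline\btheta$. Since $\Pm\widehat\bpsi=\bzero$, it follows that
\begin{equation}\label{eq:lln}
\widehat\btheta\pto\underline\btheta,\qquad\text{and hence}\qquad
\Pm\widehat f\pto E[\underline f]\quad\text{for every quadratic }f.
\end{equation}
In particular, $\widehat\bfH\pto E[\bfQ^\top\underline\bfV\bfQ]$. A null vector $\bb$ of this limit satisfies $\bfQ\bb=\bzero$ almost surely, so moving $\underline\bbeta$ along $\bb$ leaves the score unchanged. Assumption~\ref{asp:3}(b) then forces $\bb=\bzero$. Thus $\widehat\bfH^{-1}=O_p(1)$.

\paragraph{Step 2: The limit is $\Delta^*$.}
By Assumptions~\ref{asp:1} and \ref{asp:2}, given $A=a$ and $\bM$, the outcome and covariates of each enrolled member have the law of $(Y(a),\bX)$. Therefore $E[\underline r\mid A,N]=g(A)$, where
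\[
g(a)=E[Y(a)]-\underline\beta_0-\underline\beta_Aa-\underline\bbeta_{\bX}^\top E[\bX].
\]
The weight $\underline w$ is a positive function of $N$, which is independent of $A$. So the first two population score equations, $E[\underline w\,\underline r]=E[A\underline w\,\underline r]=0$, reduce to $E[g(A)]=E[Ag(A)]=0$. Hence $g(1)=g(0)=0$, which gives $\underline\beta_A=\Delta^*$ and $E[\underline r\mid A,N]=0$.

\paragraph{Step 3: Estimated weights preserve balance.}
Let $G=G(\bfD)$ be square integrable with $E[G\mid N]=0$, and let $w(k)=k/(\sigma^2+k\tau^2)$. Then
\begin{equation}\label{eq:weights}
\Pm[\widehat wG]=\sum_{k=2}^n\widehat w(k)\,\Pm[I(N=k)G]
=\Pm[\underline wG]+o_p(m^{-1/2})=O_p(m^{-1/2}),
\end{equation}
because each $\Pm[I(N=k)G]$ has mean zero and variance $O(1/m)$, and $\widehat w(k)\pto\underline w(k)$.

Randomization allows us to take $G=A-\pi$, or any entry of $(A-\pi)\overline\bX$. Since $\bfQ\bc=(A-\pi)\bone$, Equation~\eqref{eq:collapse} gives $\widehat\bfH\bc=\Pm[\widehat w(A-\pi)\bq]$. By \eqref{eq:weights}, every entry of this vector except the second is $O_p(m^{-1/2})$. The second is $\widehat\kappa=\Pm[\widehat w(A-\pi)A]$, which converges in probability to $\kappa$ by \eqref{eq:lln}. This proves \eqref{eq:key}.

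\paragraph{Part (a).}
The score equations for $\bbeta$ say that $\widehat\bfH(\widehat\bbeta-\underline\bbeta)=\Pm[\bfQ^\top\widehat\bfV\underline\be]$. Multiply by $\bc^\top$. Using \eqref{eq:key} and $\widehat\bbeta-\underline\bbeta=o_p(1)$ on the left, and \eqref{eq:collapse} on the right, we get
\[
\widehat\kappa(\widehat\Delta_1-\Delta^*)+o_p(m^{-1/2})=\Pm[\widehat w(A-\pi)\underline r].
\]
By Step~2, we may apply \eqref{eq:weights} with $G=(A-\pi)\underline r$, so
\[
\sqrt m(\widehat\Delta_1-\Delta^*)=\sqrt m\,\Pm[\kappa^{-1}(A-\pi)\underline w\,\underline r]+o_p(1).
\]
The summands are i.i.d.\ with mean zero and variance $v_1<\infty$. The central limit theorem gives (a).

\paragraph{Part (b).}
Multiplying \eqref{eq:key} by $\widehat\kappa^{-1}\widehat\bfH^{-1}$ gives
\begin{equation}\label{eq:column}
\widehat\bfH^{-1}\bu=\bc/\widehat\kappa+\bdelta,\qquad\bdelta=O_p(m^{-1/2}).
\end{equation}
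Substituting into \eqref{eq:variances},
\[
m\Varr=\Pm\Big[\big\{\widehat\kappa^{-1}(A-\pi)\widehat w\widehat r+(\bfQ\bdelta)^\top\widehat\bfV\widehat\be\big\}^2\Big].
\]
Both $(A-\pi)^2w^2r^2$ and $|\bfV\be|^2$ are quadratic. By \eqref{eq:lln}, the mean square of the first term in braces converges in probability to $v_1$, while that of the second is at most
\[
|\bdelta|^2\cdot\max_{i\le m}|\bfQ_i|^2\cdot\Pm|\widehat\bfV\widehat\be|^2=O_p(m^{-1})\,o_p(m)\,O_p(1)=o_p(1).
\]
Here the maximum is $o_p(m)$ because, for every $\varepsilon>0$,
\[
P\Big(\max_{i\le m}|\bfQ_i|^2>\varepsilon m\Big)\le mP(|\bfQ|^2>\varepsilon m)\le\varepsilon^{-1}E\big[|\bfQ|^2I(|\bfQ|^2>\varepsilon m)\big]\to0 .
\]
The cross term is $o_p(1)$ by the Cauchy--Schwarz inequality, and (b) follows.

\paragraph{Part (c).}
Since $\bu^\top\bc=1$, Equations~\eqref{eq:variances} and \eqref{eq:column} give $m\Varm\pto1/\kappa$. The last population score equation is $E[\underline w^2\underline r^2]=E[\underline w]$. When $\pi=0.5$, we have $(A-\pi)^2=1/4$ and $\kappa=E[\underline w]/4$, so $v_1=E[\underline w]/(4\kappa^2)=1/\kappa$. \qed

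\subsection{Proof of Proposition~\ref{prop:weak}}

(a) The proof above does not use Assumption~\ref{asp:3}(c) or (e). It uses Assumption~\ref{asp:3}(d) only to obtain second moments, which are now assumed.

\smallskip
\noindent(b) The proof needs only two properties of $\widehat\btheta\in\Theta$: the score equations for $\bbeta$ hold, and $\Pm\widehat\bpsi=o_p(1)$, which is enough for \eqref{eq:lln}. The REML equations are $m\Pm\widehat\bpsi=-(\bzero^\top,t_1,t_2)^\top$, where
\[
t_1=\operatorname{tr}\big\{\widehat\bfH^{-1}\Pm[\bfQ^\top\widehat\bfV^2\bfQ]\big\},\qquad
t_2=\operatorname{tr}\big\{\widehat\bfH^{-1}\Pm[\bfQ^\top\widehat\bfV\bone\bone^\top\widehat\bfV\bfQ]\big\}.
\]
So the first property holds. In the positive semidefinite order, $\bfV^2\preceq\bfV/\sigma^2$ and $\bfV\bone\bone^\top\bfV\preceq n\bfV^2$. Hence $t_1$ and $t_2$ lie between $0$ and $n(p+2)/\min_\Theta\sigma^2$, which gives the second. \qed

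\end{document}
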